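# A Converse to Quasi-factorization: From Relative Entropy Inequalities to Completely Positive Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-factorization and complete modified logarithmic Sobolev inequalities are often derived from mixing in completely positive order. We prove a converse for finite-dimensional quantum Markov semigroups with a faithful invariant state. Under KMS detailed balance, complete entropy decay at rate $\lambda$ implies mixing in completely positive order, with relative error $\epsilon$, by time $O(\lambda^{-1}\ln((2+\Gamma^2/\lambda)/\epsilon))$. Here $\Gamma$ sums the norms of the jump operators after conjugation by the invariant state. The bound contains neither the dimension nor the index of the fixed point algebra, and its logarithm is necessary. Without detailed balance the bound holds with the logarithm squared.

As a consequence, the optimal complete quasi-factorization constant of $J$ conditional expectations, each of index at most $K$, agrees with a computable mixing time $T$ up to a factor $O(\ln(JK(2+T)))$. We also obtain a Dirichlet form comparison theorem. Combined with a theorem of Gao, Guo and Wang, the converse gives relative-error mixing in logarithmic time for the Gaussian Gibbs sampler on finite-range spin chains at any fixed positive temperature.

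## I. Introduction

Entropy inequalities that tolerate a quantum memory are often proved through an operator inequality. One shows that a process comes within a constant factor of its equilibrium map in completely positive order, and the entropy inequality follows. This paper asks how much that method can lose.

Let $\mathcal H$ have dimension $d<\infty$, and let $\sigma$ be a faithful density. Let $\mathcal E$ be the predual of a $\sigma$-preserving conditional expectation onto a subalgebra $\mathcal N\subseteq\mathbb B(\mathcal H)$, and write
$$D_{\mathcal E}(\rho)=D(\rho\|\mathcal E\rho).$$
We consider semigroups $\Phi^t=e^{-t\mathcal L}$ with
$$\mathcal L\rho=G\rho+\rho G^*-\sum_kV_k\rho V_k^*,\qquad G+G^*=\sum_kV_k^*V_k. \tag{1}$$
The sum may be countable. We call $\mathcal L$ *compatible* if $\mathcal L\mathcal E=\mathcal E\mathcal L=0$. Its entropy production is
$$I(\rho)=\operatorname{tr}[\mathcal L(\rho)(\ln\rho-\ln\sigma)].$$

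The semigroup has the complete modified logarithmic Sobolev inequality ($\lambda$-CMLSI) if $\lambda D_{\mathcal E}\le I$ after any finite-dimensional auxiliary system is adjoined. Conditional expectations $\mathcal E_1,\dots,\mathcal E_J$ with intersection expectation $\mathcal E$ have complete quasi-factorization with constant $\alpha$ if, again with any auxiliary system,
$$D_{\mathcal E}(\rho)\le\alpha\sum_jD(\rho\|\mathcal E_j\rho). \tag{2}$$
For $J=2$ and $\alpha=1$, this is the subalgebra form of strong subadditivity.

Write $\Phi\le_{cp}\Psi$ if $\Psi-\Phi$ is completely positive, and define
$$t_{cb}(\epsilon)=\inf\{t:(1-\epsilon)\mathcal E\le_{cp}\Phi^t\le_{cp}(1+\epsilon)\mathcal E\},\qquad t_{cb}=t_{cb}(1/10).$$
LaRacuente [1] showed that order inequalities of this kind imply quasi-factorization. Gao and Rouzé [2] obtained related bounds, and Gao, Junge, LaRacuente and Li [3] extended the method to semigroups. We use the following form of these results.

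**Theorem I.1 (Order Implies Entropy Decay [1, 3]).**

(a) A GNS-symmetric semigroup converging to $\mathcal E$ has $\lambda$-CMLSI with $\lambda=1/(2t_{cb})$.

(b) Let each $\mathcal E_j$ preserve $\sigma$, and let $\mathcal L=\sum_j(\mathrm{id}-\mathcal E_j)$. Then (2) holds completely with $\alpha=2t_{cb}$.

Part (a) follows from [3, Theorem 1.6]. For (b), expand $\Phi^t$ as a Poisson mixture of words in the $\mathcal E_j$. Iterating [1, Lemma III.2] and using convexity gives $D(\rho\|\Phi^t\rho)\le t\sum_jD(\rho\|\mathcal E_j\rho)$. At $t=t_{cb}$, the left side is at least $D_{\mathcal E}(\rho)/2$ by [3, Lemma 2.4].

The conclusion of [1] asks for the best quasi-factorization constants and whether they can be calculated. The spectral gap determines them only up to the logarithm of the index of $\mathcal E$ [2, 3]. On $N$ spins this leaves a factor of order $N$. Recent work of Gao and Wang [4, 5] and of Gao and Guo [6] weakens the norm and symmetry hypotheses needed for entropy decay, but still deduces entropy inequalities from norm estimates.

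Classically there is a route in the other direction. Salez, Tikhomirov and Youssef [7], building on [8], upgrade the modified inequality to Gross's logarithmic Sobolev inequality [9], at a cost logarithmic in a sparsity parameter. Diaconis and Saloff-Coste [10] then give uniform mixing at the cost of a second logarithm. With a quantum memory, however, the defect-free logarithmic Sobolev inequality is false, as shown by Bardet and Rouzé [11].

### A. Primary Contributions

Throughout, $C$ denotes a universal constant that may change between occurrences, and $\dagger$ denotes the trace adjoint of a map. The time reversal of $\mathcal L$ is
$$\mathcal L^\sharp\rho=\sigma^{1/2}\mathcal L^\dagger(\sigma^{-1/2}\rho\sigma^{-1/2})\sigma^{1/2}.$$
KMS symmetry means $\mathcal L^\sharp=\mathcal L$, and it follows from GNS symmetry. For any representation (1), set
$$\Gamma=\sum_k\Gamma_k,\qquad \Gamma_k=\max\{\|\sigma V_k\sigma^{-1}\|,\|\sigma^{-1}V_k\sigma\|\}.$$
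We always assume $\Gamma<\infty$. For unital semigroups with $\sigma$ completely mixed, $\Gamma=\sum_k\|V_k\|$. The Hamiltonian part of $\mathcal L$ does not enter.

**Theorem I.2 (Entropy Decay Implies Order).** Let $\mathcal L$ be compatible. Suppose that for some $\lambda>0$ and $c\ge0$,
$$D_{\mathcal E}(\rho)\le\lambda^{-1}I(\rho)+c \tag{3}$$
for all faithful densities on $\mathcal H\otimes\mathbb C^d$. For $\epsilon\in(0,1/2]$, put
$$\ell=\ln\frac{2+\Gamma^2/\lambda}{\epsilon}.$$
Let $t_0=C\ell/\lambda$ if $\mathcal L^\sharp$ also satisfies (3), as it does under KMS symmetry. Otherwise let $t_0=C\ell^2/\lambda$. Then
$$\Phi^t\le_{cp}e^{2c}(1+\epsilon)\,\mathcal E\qquad(t\ge t_0).$$
If $c=0$, then $t_{cb}(\epsilon)\le t_0$.

If (3) is assumed only on $\mathcal H$, the same bounds hold between $\Phi^t\rho$ and $\mathcal E\rho$ in Loewner order, for all densities $\rho$ on $\mathcal H$.

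For a GNS-symmetric semigroup converging to $\mathcal E\neq\mathrm{id}$, Theorems I.1 and I.2 locate the optimal CMLSI constant $\lambda_{cb}$:
$$\frac1{2t_{cb}}\le\lambda_{cb}\le\frac{C\ln(2+\Gamma^2t_{cb})}{t_{cb}}.$$

For quasi-factorization, let $\alpha_{cb}$ be the best complete constant in (2). Let $\alpha_d$ and $\lambda_d$ be the best quasi-factorization and entropy decay constants when the auxiliary system has dimension $d$. The *index* of $\mathcal E_j$ is the least $K_j$ with $\mathrm{id}\le_{cp}K_j\mathcal E_j$.

**Theorem I.3 (Optimal Quasi-factorization up to a Logarithm).** Let $\mathcal E_1,\dots,\mathcal E_J$ be conditional expectations on $\mathbb B(\mathcal H)$ that preserve $\sigma$ and have indices at most $K$. Assume their intersection expectation is not the identity. Let $\mathcal L=\sum_j(\mathrm{id}-\mathcal E_j)$ and $T=t_{cb}$. Then
$$\frac1{\lambda_d}\le\alpha_d\le\alpha_{cb}\le2T\le\frac C{\lambda_d}\ln\big(JK(2+1/\lambda_d)\big).$$
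In particular,
$$\frac{T}{C\ln(JK(2+T))}\le\alpha_{cb}\le2T.$$

The time $T$ can be found from eigenvalue tests on $d^2\times d^2$ Choi matrices. Only the individual indices enter the theorem, not the index of the intersection. For an $N$-site system with $J$, $K$ and $T$ polynomial in $N$, the uncertainty in $\alpha_{cb}$ falls from order $N$ to $O(\ln N)$.

Up to the same factor, an auxiliary system of dimension $d$ is as demanding as any other. The theorem also shows that CMLSI implies quasi-factorization, reversing the implication in [1, Proposition I.6] for these generators.

The method also transfers entropy decay between generators. Write $\langle X,Y\rangle_\sigma=\operatorname{tr}[X^*\sigma^{1/2}Y\sigma^{1/2}]$.

**Corollary I.4 (Comparison).** Let $\mathcal L$ be compatible and satisfy (3) on $\mathcal H\otimes\mathbb C^d$ with $c=0$. Let $\mathcal L'$ be any compatible Lindbladian such that, for some $\kappa>0$ and all matrices $X$,
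$$\operatorname{Re}\langle X,\mathcal L'^\dagger X\rangle_\sigma\ge\kappa\operatorname{Re}\langle X,\mathcal L^\dagger X\rangle_\sigma.$$
Then $\mathcal L'$ has $t_{cb}(\epsilon)\le C\ell^2/(\kappa\lambda)$, where $\ell$ is computed from $\mathcal L$ alone. If $\mathcal L'$ is GNS-symmetric, it has CMLSI with constant
$$\frac{\kappa\lambda}{C\ln^2(2+\Gamma^2/\lambda)}.$$

Finally, we strengthen the diamond-norm mixing bound of Gao, Guo and Wang [12], using their CMLSI as input.

**Corollary I.5 (Spin Chains).** Consider a chain or cycle of $N\ge2$ spins with bounded, finite-range, possibly noncommuting interactions, at inverse temperature $\beta\in(0,\infty)$. For $\epsilon\in(0,1/2]$, the Gaussian Chen–Kastoryano–Gilyén sampler [13], normalized as in [12], has
$$t_{cb}(\epsilon)=O(\ln N+\ln(1/\epsilon)).$$
The constant depends only on $\beta$, the local dimension, and the range and strength of the interactions.

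Section II represents entropy production and all $L_p$ Dirichlet forms as integrals of one measure on a strip. Section III proves Theorem I.2. Section IV gives the applications and shows that the logarithms are necessary. Section V states what remains open.

## II. Dirichlet Forms as Green Potentials

We use the standard block form
$$\mathcal H=\bigoplus_lA_l\otimes B_l,\qquad \mathcal N=\bigoplus_l\mathbb B(A_l)\otimes1,\qquad \mathcal E\rho=\bigoplus_l\operatorname{tr}_{B_l}(P_l\rho P_l)\otimes\tau_l, \tag{4}$$
with faithful densities $\tau_l$. Call a positive matrix *invariant* if $\mathcal E$ fixes it. The invariant matrices are those of the form $\bigoplus_l\xi_l\otimes\tau_l$. For a matrix $X$, put
$$X(z)=\sigma^{-z/2}X\sigma^{z/2}.$$

**Lemma II.1.** If $\mathcal L$ is compatible, then $G$ and all $V_k$ commute with $\mathcal N$. The matrices $G(z)$ and $V_k(z)$ are unchanged when $\sigma$ is replaced by another faithful invariant density. Moreover, $\|V_k(z)\|\le\Gamma_k$ for $|\operatorname{Re}z|\le2$.

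*Proof.* The map $\mathcal L^\dagger$ vanishes on $\mathcal N$. For $n\in\mathcal N$,
$$0=\mathcal L^\dagger(n^*)n+n^*\mathcal L^\dagger(n)-\mathcal L^\dagger(n^*n)=\sum_k[V_k,n]^*[V_k,n].$$
Hence $[V_k,n]=0$, and then $0=\mathcal L^\dagger(n)=[n,G]$. The second claim follows from (4), and the third from the three lines theorem. ∎

For a faithful density $\omega$, define
$$Y_\omega(z)=\big(\omega^{z/2}V_k(z)\,\omega^{(1-z)/2}\big)_k,\qquad \varphi_\omega(z)=2\operatorname{Re}\operatorname{tr}[\omega G(z)]-\|Y_\omega(z)\|^2.$$
Here $Y_\omega$ takes values in a direct sum of Hilbert–Schmidt spaces. It is entire, and both $Y_\omega$ and $Y_\omega'$ are bounded on vertical strips. For real $\theta$, expanding (1) gives
$$\varphi_\omega(\theta)=\operatorname{tr}\Big[\omega^\theta\sigma^{-\theta/2}\mathcal L\big(\sigma^{\theta/2}\omega^{1-\theta}\sigma^{\theta/2}\big)\sigma^{-\theta/2}\Big]. \tag{5}$$
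Up to normalization, this is the $L_p$ Dirichlet form at $p=1/(1-\theta)$.

Put $\omega_y=\sigma^{iy/2}\omega\sigma^{-iy/2}$. Then
$$\varphi_\omega(x+iy)=\varphi_{\omega_y}(x),\qquad \partial_x\varphi_\omega(iy)=I(\omega_y),\qquad D_{\mathcal E}(\omega_y)=D_{\mathcal E}(\omega). \tag{6}$$
The first identity follows from unitary invariance. For the second, differentiate (5) and use $\operatorname{tr}\circ\mathcal L=0$. The third holds because, by (4), $\mathcal E$ commutes with conjugation by $\sigma^{iy/2}$.

Let $S=\{0<\operatorname{Re}z<1\}$. Its Green function at $z=x+i\tau$ and $w=u+iy$ is
$$g(z,w)=-\frac1{4\pi}\ln\left(1-\frac{\sin\pi x\,\sin\pi u}{\sin^2\frac{\pi(x+u)}2+\sinh^2\frac{\pi(y-\tau)}2}\right). \tag{7}$$

The next lemma is an instance of the Littlewood–Paley identity. Gao and Wang [5] use the holomorphic extension of a finite-time version of (5), with Harnack's inequality, to bound entropy production from below. We need an upper bound. Representations of the $L_2$ form by squared commutators appear in [14, 15].

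**Lemma II.2 (Green Representation).** On $S$,
$$\varphi_\omega(z)=\int_Sg(z,w)\,d\nu(w),\qquad d\nu=4\|Y_\omega'(w)\|^2\,du\,dy,$$
and $0\le\varphi_\omega\le\Gamma^2$. For any density $\omega''$ and any $\theta\in(0,1)$, $\eta\in[0,1)$,
$$\varphi_{(1-\eta)\omega+\eta\omega''}(\theta)\le\varphi_\omega(\theta)+\eta\Gamma^2. \tag{8}$$

*Proof.* By (5) and (6), $\varphi_\omega$ vanishes on $\operatorname{Re}z=0$ because $\operatorname{tr}\circ\mathcal L=0$. It vanishes on $\operatorname{Re}z=1$ because $\mathcal L\sigma=0$. Its first term is harmonic, so $-\Delta\varphi_\omega=4\|Y_\omega'\|^2$. The difference between $\varphi_\omega$ and the Green potential is therefore bounded, harmonic and zero on $\partial S$, so it vanishes. In particular, $\varphi_\omega\ge0$.

On $\partial S$ we have
$$2\operatorname{Re}\operatorname{tr}[\omega G(z)]=\|Y_\omega(z)\|^2\le\sum_k\Gamma_k^2\le\Gamma^2.$$
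By the maximum principle, $2\operatorname{Re}\operatorname{tr}[\omega G(z)]\le\Gamma^2$ throughout $S$. By continuity this also holds for singular densities. Thus $\varphi_\omega\le\Gamma^2$.

Finally,
$$\|Y_\omega(\theta)\|^2=\sum_k\operatorname{tr}[\omega^\theta V_k(\theta)\omega^{1-\theta}V_k(\theta)^*]$$
is homogeneous of degree one in $\omega$. It is increasing in $\omega$ by operator monotonicity of the powers. The left side of (8) is therefore at most $(1-\eta)\varphi_\omega(\theta)+\eta\Gamma^2$. ∎

Entropy production can exceed the other Dirichlet forms when $\nu$ concentrates near the left boundary. The next lemma limits that concentration when $Y_\omega'$ is controlled slightly outside the strip. Averaging over the states $\omega_y$ is what allows the argument to work without GNS symmetry.

**Lemma II.3 (Boundary Comparison).** Let $\theta\in(0,1)$.

(a) We have $\sin(\pi\theta)\,\varphi_\omega(1/2)\le C\varphi_\omega(\theta)$.

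(b) Suppose $\|Y_\omega'(-\frac14+iy)\|^2\le Me^{|y|}$ for all real $y$. Then for every $s\ge1$,
$$\inf_{\tau\in\mathbb R}I(\omega_\tau)\le C\Big(\frac1\theta+\frac s{1-\theta}\Big)\varphi_\omega(\theta)+CMe^{-s}.$$

*Proof.* For $r\in(0,1]$, put
$$Q_r(w)=r^2+u^2+\sinh^2\frac{\pi y}2,\qquad Z_r=\int_S\frac{\sin\pi u}{Q_r(w)}\,d\nu(w).$$
Using $-\ln(1-a)\ge a$ in (7), we obtain
$$Z_r\le\frac{C\varphi_\omega(\theta)}{\sin\pi\theta}\qquad\text{whenever }r\ge\theta. \tag{9}$$

(a) Outside the disc $|w-\frac12|<\frac18$, formula (7) gives $g(\frac12,w)\le C\sin(\pi u)/Q_1(w)$. Inside that disc, subharmonicity gives
$$\|Y_\omega'(w)\|^2\le C\nu\{|w'-\tfrac12|<\tfrac14\}\le CZ_1.$$
Since $g(\frac12,\cdot)$ is integrable, $\varphi_\omega(1/2)\le CZ_1$. Now apply (9).

(b) Take $r=\max\{\theta,1/s\}$. Differentiating the Green representation at the boundary and using (6),
$$I(\omega_\tau)=\int_SP(u,y-\tau)\,d\nu,\qquad P(u,y)=\frac{\sin\pi u}{4\big(\sin^2\frac{\pi u}2+\sinh^2\frac{\pi y}2\big)}.$$
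This is the Poisson kernel of the left boundary, and $\int P(u,y)\,dy=1-u$.

Let $\bar P(w)$ be the average of $P(u,y-\tau)$ over $\tau\in[-r,r]$. There are two cases.

- If $u\ge r/2$ or $|y|\ge2r$, the denominator of $P(u,y-\tau)$ is at least $Q_r(w)/C$ for all these $\tau$. Hence $\bar P\le C\sin(\pi u)/Q_r$.
- Otherwise $Q_r\le Cr^2$, and $\bar P\le1/(2r)\le Cr/Q_r$.

For $-\frac14\le u\le r/2$, define
$$m(u)=\int_{\mathbb R}\frac{\|Y_\omega'(u+iy)\|^2}{\big|\sin\frac\pi2(r-u-iy)\big|^2}\,dy.$$
The denominator equals $\sin^2\frac{\pi(r-u)}2+\sinh^2\frac{\pi y}2$. For $0\le u\le r/2$, it is within a universal factor of $Q_r$. Consequently,
$$\inf_\tau I(\omega_\tau)\le CZ_r+Cr\int_0^{r/2}m(u)\,du,\qquad \int_0^{r/2}u\,m(u)\,du\le CZ_r. \tag{10}$$
The second inequality gives $\int_{1/(4s)}^{r/2}m\le CsZ_r$. It also gives a point $u_0\in[\frac1{4s},\frac1{2s}]$ with $m(u_0)\le Cs^2Z_r$.

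It remains to bound $m$ on $[0,\frac1{4s}]$. The function $Y_\omega'(w)/\sin\frac\pi2(r-w)$ is analytic on $-\frac14\le\operatorname{Re}w\le r/2$ and decays exponentially in $|y|$. The three lines theorem for $L_2$ norms shows that $m$ is log-convex. The hypothesis gives $m(-\frac14)\le CM$.

For $0\le u\le u_0$, let $a=(u_0-u)/(u_0+\frac14)$. Then $a\le2/s$, so
$$m(u)\le m(u_0)^{1-a}(CM)^a\le e^2\max\{m(u_0),CMe^{-s}\}.$$
Hence $\int_0^{1/(4s)}m\le CsZ_r+CMe^{-s}$. Substituting in (10),
$$\inf_\tau I(\omega_\tau)\le C(1+rs)Z_r+CMe^{-s}.$$
Finish with (9), $rs\le1+\theta s$, and $\sin\pi\theta\ge2\theta(1-\theta)$. ∎

## III. From Entropy to Order

### A. Regularizing a Density

The constant $M$ in Lemma II.3 can be arbitrarily large. We bound it by perturbing $\omega$. The idea of regularizing before comparing Dirichlet forms comes from [7, 8], where scalar functions are given bounded ratios along edges. For matrices we use the resolvent of a completely positive map.

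**Lemma III.1 (Regularization).** Let $\omega$ be a faithful density and $\eta\in(0,1/2]$. There is a density $\omega'=(1-\eta')\omega+\eta'\omega''$, with $\omega''$ a density and $0\le\eta'\le\eta$, such that
$$\|Y_{\omega'}'(-\tfrac14+iy)\|^2\le C\Gamma^2\eta^{-1}e^{|y|}\qquad(y\in\mathbb R).$$

*Proof.* Discard any zero $V_k$. Let $d\mu=\frac14e^{-|y|}dx\,dy$, a probability measure on $|\operatorname{Re}z|\le1$. Define
$$\Psi(\rho)=\sum_k\frac1{\Gamma\Gamma_k}\int V_k(z)\rho V_k(z)^*\,d\mu(z).$$
This map is completely positive. It does not increase trace, since $\sum_k\Gamma_k/\Gamma=1$.

For $\rho\ge0$ and any vector $v$, the function $\|\rho^{1/2}V_k(z)^*v\|^2$ is subharmonic. Averaging it over a disc of radius $1/2$ gives
$$V_k(z)\rho V_k(z)^*\le9e^{|y|}\Gamma\Gamma_k\,\Psi(\rho)\qquad(z=x+iy,\ |x|\le\tfrac12). \tag{11}$$

Let $\omega'$ be the normalization of $\sum_{m\ge0}\eta^m\Psi^m(\omega)$. The sum has trace at most $1/(1-\eta)$, so $\omega'$ has the stated form. By construction, $\Psi(\omega')\le\omega'/\eta$. Then (11) gives
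$$\|\omega'^{-u/2}V_k(z)\,\omega'^{u/2}\|^2\le9e^{|y|}\Gamma\Gamma_k/\eta$$
for $u=1$. The same bound holds for $u=0$, and hence for $u\in[0,1]$ by the three lines theorem.

Take $u=-x$ and sum over $k$. We obtain
$$\|Y_{\omega'}(x+iy)\|^2\le9e^{|y|}\Gamma^2/\eta\qquad(-\tfrac12\le x\le0).$$
Cauchy's estimate on discs of radius $1/4$ completes the proof. ∎

**Proposition III.2.** Suppose (3) holds for all faithful densities on $\mathcal H$. Let $s\ge4$, $\delta=e^{-s/4}$ and $R=2+\Gamma^2/\lambda$. For every faithful density $\omega$ and $\theta\in[\delta,1-\delta]$,
$$D_{\mathcal E}(\omega)\le\frac C\lambda\Big(\frac1\theta+\frac s{1-\theta}\Big)\varphi_\omega(\theta)+2c+CRs\delta. \tag{12}$$
In particular,
$$D_{\mathcal E}(\omega)\le2c+CRs. \tag{13}$$

*Proof.* Take $\omega'$ from Lemma III.1 with $\eta=\delta^2$. Apply (3) to each $\omega'_\tau$. By (6), these states all have the same value of $D_{\mathcal E}$. Lemma II.3(b) and (8) give
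$$D_{\mathcal E}(\omega')\le c+\frac C\lambda\Big(\frac1\theta+\frac s{1-\theta}\Big)\big(\varphi_\omega(\theta)+\delta^2\Gamma^2\big)+\frac{C\Gamma^2\delta^2}\lambda.$$
The terms containing $\Gamma^2$ sum to at most $CRs\delta$.

Let $h_2$ be the binary entropy. The entropy of a two-term mixture exceeds the average entropy by at most $h_2(\eta')$. Also, $D(\omega\|\mathcal E\omega')\ge D_{\mathcal E}(\omega)$ by the chain rule. Therefore
$$D_{\mathcal E}(\omega')\ge(1-\eta')D_{\mathcal E}(\omega)-h_2(\eta')\ge\tfrac12D_{\mathcal E}(\omega)-Cs\delta^2.$$
This proves (12). For (13), take $\theta=1/2$ and use $\varphi_\omega\le\Gamma^2$. ∎

The additive term in (12) is positive even when $c=0$, so the obstruction in [11] does not apply. It decays exponentially in $s$, while the coefficient of $\varphi_\omega$ grows only linearly.

### B. Integrating along Rényi Orders

The next lemma is Gross's differentiation argument [9], with defects integrated as by Davies and Simon [16]. Versions for conditional and completely bounded norms appear in [11, 17]. We include a proof of the form we need.

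**Lemma III.3.** Let $\mathcal L$ be compatible, and let $v,b\ge0$ be bounded, piecewise continuous functions on $(0,1)$. Suppose that for all faithful densities $\omega$ and all $\theta\in(0,1)$,
$$D_{\mathcal E}(\omega)\le v(\theta)\varphi_\omega(\theta)+b(\theta).$$
Set $t_1=\int_0^1v$ and $\Lambda=\exp\int_0^1b$. Then $\Phi^{t_1}\rho\le\Lambda\mathcal E\rho$ for every density $\rho$.

*Proof.* Fix a faithful density $\rho$. Put $t(\theta)=\int_0^\theta v$, $\rho_\theta=\Phi^{t(\theta)}\rho$ and $p=1/(1-\theta)$. For faithful invariant densities $\xi$, define
$$f(\theta,\xi)=\ln\|\xi^{-\theta/2}\rho_\theta\,\xi^{-\theta/2}\|_p,\qquad F(\theta)=\min_\xi f(\theta,\xi).$$
Every $\rho_\theta$ dominates a fixed positive multiple of $\sigma$. Thus $f$ diverges as $\xi$ becomes singular, locally uniformly in $\theta\in(0,1)$. The minimum is attained, and $F$ is continuous.

Let $\xi=\xi_\theta$ be a minimizer. Set $X=\xi^{-\theta/2}\rho_\theta\xi^{-\theta/2}$ and $\omega=X^p/\operatorname{tr}X^p$. We claim that $\mathcal E\omega=\xi$.

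For self-adjoint $n\in\mathcal N$ and small real $a$, define $\zeta_a$ by
$$\zeta_a^{-\theta}=\xi^{-\theta/2}(1+an)\xi^{-\theta/2}.$$
By (4), $\zeta_a$ is positive and invariant. We have
$$f(\theta,\zeta_a/\operatorname{tr}\zeta_a)=\ln\|\rho_\theta^{1/2}\zeta_a^{-\theta}\rho_\theta^{1/2}\|_p+\theta\ln\operatorname{tr}\zeta_a.$$
Its derivative at $a=0$ is $\operatorname{tr}(\omega n)-\operatorname{tr}(\xi n)$. This vanishes for all $n$, which proves the claim.

Now hold $\xi$ fixed and differentiate $f$ in $\theta$. The dependence through $p$ and $\xi^{-\theta/2}$ contributes
$$-\ln\operatorname{tr}X^p+p\operatorname{tr}(\omega\ln X)-\operatorname{tr}(\omega\ln\xi)=D(\omega\|\xi)=D_{\mathcal E}(\omega).$$
The dependence through $\rho_\theta$ contributes $-v(\theta)\varphi_\omega(\theta)$. Here we use (5), in which Lemma II.1 allows $\xi$ to replace $\sigma$.

Since $F\le f(\cdot,\xi)$ with equality at $\theta$, the upper right derivative of $F$ is at most $b$, except possibly at finitely many points. Also $F(\theta)\le f(\theta,\sigma)\to0$ as $\theta\to0$. Hence $F\le\ln\Lambda$.

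The operator norm is at most the Schatten norm, so $\rho_\theta\le\Lambda\xi_\theta^\theta$. Let $\theta\to1$ along a subsequence on which $\xi_\theta$ converges. This gives an invariant density $\xi$ with
$$\Phi^{t_1}\rho\le\Lambda\xi. \tag{14}$$

It remains to replace $\xi$ by $\mathcal E\rho$. Let $Z>0$, $n=\mathcal E^\dagger Z$ and $Z'=n^{-1/2}Zn^{-1/2}$. Then $\mathcal E^\dagger Z'=1$, so (14) gives $\operatorname{tr}[Z'\Phi^{t_1}\rho]\le\Lambda$ for every faithful $\rho$. Thus $(\Phi^{t_1})^\dagger Z'\le\Lambda1$.

By Lemma II.1, $(\Phi^{t_1})^\dagger$ is an $\mathcal N$-bimodule map. Conjugating by $n^{1/2}$ yields $(\Phi^{t_1})^\dagger Z\le\Lambda\mathcal E^\dagger Z$. The lemma follows by duality. ∎

*Proof of Theorem I.2.* We first work on $\mathcal H$. Take $s=C_0\ell$ for a sufficiently large universal $C_0$, and keep the notation of Proposition III.2. Choose $v$ and $b$ as follows.

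- On $[\delta,1-\delta]$, take $v=\frac C\lambda\big(\frac1\theta+\frac s{1-\theta}\big)$ and $b=2c+CRs\delta$.
- Elsewhere, take $v=0$ and $b=2c+CRs$.

By (12) and (13), Lemma III.3 applies. We have
$$\int_0^1v\le\frac{Cs^2}\lambda,\qquad \int_0^1b\le2c+CRs\delta\le2c+\frac\epsilon2.$$
The last inequality holds for large $C_0$ because $\delta=(\epsilon/R)^{C_0/4}$ and $\epsilon/R\le1/4$. Thus $\Lambda\le e^{2c}(1+\epsilon)$.

Suppose now that $\mathcal L^\sharp$ also satisfies (3). It has the form (1) with operators $G(1)^*$ and $V_k^\sharp=V_k(1)^*$. Therefore
$$V_k^\sharp(z)=V_k(1-\bar z)^*,\qquad \varphi_\omega^\sharp(\theta)=\varphi_\omega(1-\theta).$$
In particular, $\|V_k^\sharp(z)\|\le\Gamma_k$ for $|\operatorname{Re}z|\le1$. This is the only range used in proving Proposition III.2. Applying that proposition to $\mathcal L^\sharp$ gives (12) with $\theta$ and $1-\theta$ exchanged in the coefficient.

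Use the original inequality for $\theta\le1/2$ and the reflected one for $\theta>1/2$. The function $b$ is unchanged, and now
$$\int_0^1v\le\frac{2C}\lambda\int_\delta^{1/2}\Big(\frac1\theta+2s\Big)d\theta\le\frac{Cs}\lambda.$$
In both cases the upper bound persists at later times, since $\Phi^t\mathcal E=\mathcal E$.

For the lower bound when $c=0$, write
$$\Phi^{t_1}=(1+\epsilon)\mathcal E-\epsilon\Theta.$$
The map $\Theta$ is positive, and $\Theta\mathcal E=\mathcal E\Theta=\mathcal E$. Squaring gives
$$\Phi^{2t_1}=(1-\epsilon^2)\mathcal E+\epsilon^2\Theta^2. \tag{15}$$
Hence $\Phi^t\rho\ge(1-\epsilon)\mathcal E\rho$ for $t\ge2t_1$.

Finally, apply the entire argument on $\mathcal H\otimes\mathbb C^d$, with reference density $\sigma\otimes1/d$ and jump operators $V_k\otimes1$. The value of $\Gamma$ is unchanged. By Choi's theorem, the resulting Loewner inequalities are inequalities in completely positive order. ∎

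## IV. Applications

### A. Quasi-factorization Constants

*Proof of Theorem I.3.* Write $\mathcal E_j$ in the form (4), and diagonalize each $\tau_l$. Its Kraus operators are
$$W_{lab}=\sqrt{\tau_{l,a}}\;1_{A_l}\otimes|a\rangle\langle b|.$$
They are linearly independent, and $1=\sum_{l,a}\tau_{l,a}^{-1/2}W_{laa}$. The index is the sum of the squared coefficients in this expansion:
$$K_j=\sum_l\operatorname{tr}\tau_l^{-1}.$$
There are $\sum_l(\dim B_l)^2\le K$ Kraus operators.

Since $\sigma=\mathcal E_j\sigma$, conjugation by $\sigma^{\pm1}$ multiplies $W_{lab}$ by $(\tau_{l,a}/\tau_{l,b})^{\pm1}\le K$. Using all these operators as jumps for $\mathcal L$ gives $\Gamma\le JK^2$. The same formula shows that each $\mathcal E_j$ is its own time reversal.

For faithful $\rho$, the matrix $\ln\mathcal E_j\rho-\ln\sigma$ belongs to the $j$th subalgebra. Hence
$$I(\rho)=\sum_j\big[D(\rho\|\mathcal E_j\rho)+D(\mathcal E_j\rho\|\rho)\big], \tag{16}$$
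and the same holds with an auxiliary system. This gives $1/\lambda_d\le\alpha_d$. The inequality $\alpha_d\le\alpha_{cb}$ is immediate, and $\alpha_{cb}\le2T$ is Theorem I.1(b).

Theorem I.2 with $c=0$ and $\epsilon=1/10$ gives the last inequality in the chain. Substituting $1/\lambda_d\le2T$ inside the logarithm gives the final assertion. ∎

The defect in Theorem I.2 also lets us treat weak quasi-factorization in the sense of Bardet, Capel and Rouzé [18].

**Corollary IV.1 (Removing a Defect).** In the setting of Theorem I.3, suppose that for some $\alpha>0$ and $c\ge0$,
$$D_{\mathcal E}(\rho)\le\alpha\sum_jD(\rho\|\mathcal E_j\rho)+c$$
on $\mathcal H\otimes\mathbb C^d$. If $\gamma$ is the spectral gap of $\mathcal L$, then
$$\alpha_{cb}\le C\alpha\ln(JK(2+\alpha))+C\,\frac{1+c}\gamma.$$

*Proof.* By (16) and Theorem I.2, we have $\Phi^{t_0}\le_{cp}\Lambda\mathcal E$ with $\Lambda=2e^{2c}$ and $t_0=C\alpha\ln(JK(2+\alpha))$.

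Work on $\mathcal H\otimes\mathbb C^d$. Take a faithful density $\rho$, put $\xi=\mathcal E\rho$, and let $Z\ge0$ satisfy $\mathcal E^\dagger Z=1$. Then $\Phi^{t_0}\rho=\xi^{1/2}X\xi^{1/2}$ with $\|X\|\le\Lambda$. Also $Z_0=(\Phi^{t_0})^\dagger Z$ has norm at most $\Lambda$.

By Lemma II.1, $\mathcal L^\dagger$ is self-adjoint for $\langle\cdot,\cdot\rangle_\xi$. Therefore
$$\operatorname{tr}[Z(\Phi^{2t_0+t}-\mathcal E)\rho]=\langle(\Phi^t-\mathcal E)^\dagger Z_0,X\rangle_\xi\le\Lambda^2e^{-\gamma t}.$$
The last step of Lemma III.3 now gives $\Phi^{2t_0+t}\le_{cp}(1+\Lambda^2e^{-\gamma t})\mathcal E$. Take $t=\gamma^{-1}\ln(10\Lambda^2)$, and apply (15) and Theorem I.1(b). ∎

**Example IV.2 (The Logarithms Are Necessary).**

(a) Let $\mathcal E_j$ depolarize the $j$th of $N$ qubits. Then $K=4$, and strong subadditivity gives $\alpha_{cb}\le1$. Pauli jump operators give $\Gamma=2N$. The least $\Lambda$ with $\Phi^t\le_{cp}\Lambda\mathcal E$ is $(1+3e^{-t})^N$, so $T\ge\ln(30N)$. Thus the dependence on $\ln\Gamma$ and $\ln J$ cannot be improved in general.

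(b) Let $J=1$, with $\mathcal E_1$ completely depolarizing in dimension $d$. Then $\alpha_{cb}=1$, $K=d^2$ and $T=\ln(10(d^2-1))$. Thus $\ln K$ is necessary. The total jump rate here is one, so that rate cannot replace $\Gamma^2$ in Theorem I.2.

(c) Consider the edge expectations of [1] on the complete graph with $n\ge3$ vertices. The algebra for edge $\{i,j\}$ consists of scalars on $\operatorname{span}\{|i\rangle,|j\rangle\}$ and all matrices on its complement, so $K=5$. Acting on matrix units shows that
$$\mathcal L=\frac n2(\mathrm{id}-\mathcal E)+\Big(\frac{3n}2-3\Big)(\mathrm{id}-\mathcal E_{\rm diag}),$$
where $\mathcal E_{\rm diag}$ is dephasing. Hence $\lambda_{cb}\ge n/2$. Testing (2) on $|1\rangle\langle1|$ gives $\alpha_{cb}\ge(\log_2n)/(n-1)$. A logarithmic loss is therefore also necessary in passing from CMLSI to quasi-factorization.

### B. Comparison and Slow Modes

*Proof of Corollary I.4.* Let $\varphi'$ denote the function (5) for $\mathcal L'$. With $X=\sigma^{-1/4}\omega^{1/2}\sigma^{-1/4}$, we have $\varphi_\omega(1/2)=\langle X,\mathcal L^\dagger X\rangle_\sigma$. The assumed inequality between quadratic forms survives tensoring with an identity map. Thus $\varphi'_\omega(1/2)\ge\kappa\varphi_\omega(1/2)$ on $\mathcal H\otimes\mathbb C^d$.

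Apply (12) to $\mathcal L$ at $1/2$, and Lemma II.3(a) to $\mathcal L'$. For every $\theta\in(0,1)$,
$$D_{\mathcal E}(\omega)\le\frac{Cs}{\kappa\lambda\sin\pi\theta}\,\varphi'_\omega(\theta)+CRs\delta.$$
Use this inequality on $[\delta,1-\delta]$ and (13) elsewhere. Lemma III.3 applies to $\mathcal L'$ with $\int v\le Cs^2/(\kappa\lambda)$. The proof finishes as for Theorem I.2. The CMLSI statement follows from Theorem I.1(a). ∎

Theorem I.2 also gives a purely spectral obstruction to CMLSI.

**Corollary IV.3.** Let $\mathcal L$ be KMS-symmetric with $\lambda$-CMLSI and $\mathcal N=\mathbb C1$. The number of its eigenvalues in $(0,E]$, counted with multiplicity, is at most
$$(2+\Gamma^2/\lambda)^{CE/\lambda}.$$

*Proof.* As a linear operator, $\rho\mapsto W\rho W^*$ has trace $|\operatorname{tr}W|^2\ge0$. The trace of a map is therefore monotone in completely positive order. The map $\mathcal E$ has trace one. Theorem I.2 with $\epsilon=1/2$ gives $\sum_{E_i>0}e^{-t_0E_i}\le1/2$, so the count is at most $e^{t_0E}$. ∎

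**Remark IV.4 (Classical Chains).** Consider an irreducible reversible Markov chain with stationary law $\pi$, degrees at most $\Delta$, and rates $Q(x,y)\le q$. Suppose $\pi(x)/\pi(y)\le r$ along edges.

Partition the directed edges into at most $\Delta$ partial injections. For each, take the jump operator $\sum\sqrt{Q(x,y)}\,|y\rangle\langle x|$. Then $\Gamma\le\Delta r\sqrt q$. For a diagonal initial state, every density in the proof of (14) is diagonal. The scalar modified logarithmic Sobolev inequality therefore suffices, and the uniform mixing time is
$$O\big(\lambda^{-1}\ln(2+\Delta^2r^2q/\lambda)\big).$$
On $N$ spins, when the parameters in this logarithm are polynomial in $N$, the bound is $O(\lambda^{-1}\ln N)$. Combining [7] with [10] gives $O(\lambda^{-1}\ln^2N)$ in that regime, although their bound can be better for very slow chains.

### C. Gibbs Samplers

Let $\sigma\propto e^{-\beta H}$. The Gaussian sampler of [13] is KMS-symmetric. In the normalization of [12], each proposal $A$, with $\|A\|\le1$, contributes the jump term $\int_{\mathbb R}X(\nu)\rho X(\nu)^*d\nu$, where
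$$X(\nu)=\frac{e^{-(\beta\nu+1)^2/4}}{\sqrt{2\pi}}\int_{\mathbb R}f(t)e^{-i\nu t}e^{itH}Ae^{-itH}dt,\qquad f(t)=\beta^{-1/2}(2/\pi)^{1/4}e^{-t^2/\beta^2}.$$

**Lemma IV.5.** For any Hamiltonian, the Gaussian sampler with $n$ proposals has a representation (1) with $\Gamma\le C_\beta n$, where $C_\beta$ depends only on $\beta$.

*Proof.* Conjugation by $\sigma^{\pm1}$ shifts the time argument of $e^{itH}Ae^{-itH}$ by $\pm i\beta$. Shift the contour back. Since $f$ is Gaussian, for $j=0,1,2$,
$$\|\partial_\nu^j(\sigma^{\pm1}X(\nu)\sigma^{\mp1})\|\le C_\beta(1+|\nu|)^2e^{\beta|\nu|-(\beta\nu+1)^2/4}. \tag{17}$$

Use the orthonormal basis $(e_{ml})$ of $L_2(\mathbb R)$ formed by the cosine bases of the intervals $[m,m+1]$. Put $V_{ml}=\int e_{ml}(\nu)X(\nu)\,d\nu$. By Parseval's identity, the jump term equals $\sum_{m,l}V_{ml}\rho V_{ml}^*$.

Two integrations by parts bound $\|\sigma^{\pm1}V_{ml}\sigma^{\mp1}\|$ by $C(1+l)^{-2}$ times the maximum of the right side of (17) on $[m,m+1]$. These bounds are summable over $l\ge0$ and $m\in\mathbb Z$. ∎

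*Proof of Corollary I.5.* Under the stated assumptions, [12, Theorem 1.1] gives $\lambda$-CMLSI with $\lambda>0$ depending only on the fixed model parameters. There are $O(N)$ proposals, so $\Gamma=O(N)$ by Lemma IV.5. Apply the KMS-symmetric case of Theorem I.2. ∎

After this time, every measurement outcome has its equilibrium probability up to a factor $1\pm\epsilon$. This includes exponentially rare outcomes and joint measurements with a memory that was entangled with the initial state. At $H=0$ the sampler is a product of depolarizing semigroups, so Example IV.2(a) shows that the order $\ln N$ is optimal.

## V. Conclusions and Outlook

For families of conditional expectations and for GNS-symmetric semigroups, the order method of [1, 3] recovers the best complete entropy constants up to the logarithms above. Example IV.2 shows that logarithmic losses are unavoidable in these comparisons.

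This does not give a closed form for the exact quasi-factorization constant. When an individual index $K_j$ is comparable to the index of the intersection, as for two orthonormal bases, Theorem I.3 does not improve on the spectral gap estimate. Example IV.2(b) shows that a sharp characterization in that regime needs a quantity other than $t_{cb}$.

Two further questions remain. We do not know whether the squared logarithm is needed when the time reversal fails to satisfy (3). And although the bounds do not depend on dimension, the proofs are finite-dimensional.
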